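# A square-root law for a multiobjective active-set method on random linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active-set method MAMBO of Fazzio, Prudente, and Schuverdt uses projected extrapolation to activate many bounds at once. With one linear objective on a cube and an interior starting point, it needs a single iteration. We show that a second objective changes this for typical data. Consider a fixed number $m\ge2$ of linear objectives on $[0,1]^n$ with independent standard Gaussian coefficients, a uniformly random starting point, and steepest-descent or truncated Newton–Gradient directions. With probability tending to one, the method needs $\Theta(\min\{1/\varepsilon,\sqrt n\})$ iterations to reduce its stationarity measure to $\varepsilon$, for $1/n\le\varepsilon\le n^{-\eta}$ and any fixed $\eta\in(0,1/2)$. In particular, it needs $\Omega(\sqrt n)$ iterations to reach a Pareto critical point. The cause is the test that ends the extrapolation: on the same instances, a modified test gives a Pareto optimal point in one iteration.

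**Key words:** Multiobjective optimization, active-set method, extrapolation, lower bound, probabilistic analysis.

## 1 Introduction

Linear objectives on a cube give the simplest test of how quickly a method finds the active bounds. We consider the problem

$$\min_x\ F(x):=\sum_{i=1}^n x_i g_i\quad\text{s.t.}\quad x\in\mathcal B:=[0,1]^n, \tag{1}$$

where $g_i\in\mathbb R^m$ holds the coefficients of $x_i$ in the $m$ objectives.

Scalar active-set solvers [3, 11] use projections to change many constraints per iteration. In the method of Birgin and Martínez [3], a step that reaches the boundary is repeatedly enlarged and projected while the objective keeps decreasing. Fazzio, Prudente, and Schuverdt [10] extended this scheme to several objectives. Their method, MAMBO, extrapolates while all objectives keep decreasing. For bounded level sets, they prove that some limit point is Pareto critical and, under dual nondegeneracy, that the active set is identified finitely. They do not bound the number of iterations or the number of constraints that an extrapolation activates.

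For scalar methods of this family, worst-case upper bounds are given in [2]. Exponential lower bounds for other scalar active-set methods [1, 7, 8] use specially designed instances. Probabilistic analyses exist for the simplex method [4] and for random linear and integer programs on a cube with few constraints [5, 9]. From the latter we borrow the view that the undecided variables are those whose columns lie in a thin slab. We know of no earlier probabilistic analysis of a multiobjective active-set method.

We determine the order of the iteration count of MAMBO on (1) for Gaussian data and fixed $m\ge2$. The starting point is uniform in the box, as in the experiments of [10]. The direction is either the steepest-descent direction or the truncated Newton–Gradient direction implemented there. With high probability, the following holds for each fixed $\eta\in(0,1/2)$ and some constant $c>0$.

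- The first iteration leaves only $O(n^{2/3}\log^2n)$ variables free.
- After $k$ iterations, where $n^\eta\le k\le c\sqrt n$, the stationarity measure has order $1/k$ and the number of free variables has order $(n^2/k)^{1/3}$.
- Reaching a tolerance $\varepsilon\in[1/n,n^{-\eta}]$ takes $\Theta(\min\{1/\varepsilon,\sqrt n\})$ iterations.

Thus there are $\Omega(\sqrt n)$ consecutive iterations that activate, on average, only a bounded number of constraints each.

The mechanism is as follows. After a total step length $t$, variables reach their bounds at a rate of about $\mu=n/t^2$, and all objectives decrease at a rate of about $\mu/t$. Each variable stopped by the projection changes the latter rates by about $1/t$, in favor of some objectives and against others. These changes behave like a random walk, so common descent is lost after about $\mu^2$ of them. This number is bounded when $t=\sqrt n$.

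The difficulty in proving this is that the path depends on all the data, even through rejected trial points. We show that the path stays close to rays, and prove estimates that hold simultaneously for a fine net of rays.

Section 2 sets up the random model. Section 3 describes the algorithm on (1), and Section 4 studies the geometry of its path. Section 5 treats the fluctuations along a ray. Section 6 proves the complexity bounds, and Section 7 contains final remarks.

**Notation.** We write $\Delta_m$ for the unit simplex, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\pi$ for the projection of $\mathbb R$ onto $[0,1]$. Vector inequalities are componentwise. Throughout, $n$ is large and $L:=\log n$. The symbols $O,\lesssim,\asymp$ hide constants depending only on $m$, $\eta$, and the extrapolation factor $N$. The symbol $\tilde O$ also hides a fixed power of $L$. All $o(\cdot)$ terms are uniform in the other variables. "With high probability" means with probability tending to one as $n\to\infty$.

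## 2 Preliminaries

For $x\in\mathcal B$, let $I(x)$ be the set of free coordinates, and let $\mathcal D(d):=\max_jF(d)_j$. The stationarity measures of [10] are

$$\theta_{\mathcal B}(x):=\min\{\mathcal D(d)+\tfrac12\|d\|^2: x+d\in\mathcal B\}$$

and $\theta_{\overline{\mathcal F}}(x)$, the same minimum with $d_i=0$ for $i\notin I(x)$. They satisfy $\theta_{\mathcal B}\le\theta_{\overline{\mathcal F}}\le0$, and $x$ is Pareto critical exactly when $\theta_{\mathcal B}(x)=0$.

A *multiplier* of an index set $J$ is a minimizer $\lambda\in\Delta_m$ of $\sum_{i\in J}(\lambda^\top g_i)^2$. If $E$ is the minimum value, the optimality conditions give

$$\sum_{i\in J}(\lambda^\top g_i)g_i\ge E\mathbf 1,\quad\text{with equality if }\lambda>0. \tag{2}$$

The steepest-descent direction $v_{\mathcal S}(x)$ in the current face has entries $-\lambda^\top g_i$ on $I(x)$ and zeros elsewhere, where $\lambda$ is a multiplier of $I(x)$; see [10, Section 6.1].

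Since $\mathcal D(d)\ge\lambda^\top F(d)$ for every $\lambda\in\Delta_m$, we also have

$$|\theta_{\mathcal B}(x)|\le\tfrac12\sum_i(\lambda^\top g_i)^2, \tag{3}$$

where the sum runs over those $i$ for which $x_i$ can move in the direction $-\lambda^\top g_i$.

**Assumption 2.1.** *The number $m\ge2$ and the parameters of Algorithm 1 in [10] are fixed. The vectors $g_i$ are standard Gaussian, the entries $z_i$ of $x^0$ are uniform in $[0,1]$, and all of them are independent. Every face-exploring direction is a positive multiple of $v_{\mathcal S}(x^k)$.*

This assumption is in force from now on. It covers the truncated Newton–Gradient direction of [10, Section 6.3]. Indeed, the Hessians vanish, so all conjugate gradient iterates are multiples of $v_{\mathcal S}(x^k)$.

Call a set of pairs $(g,z)\in\mathbb R^{m+1}$ *simple* if it is a Boolean combination of at most 20 polynomial inequalities of degree at most two. We write $i\in A$ for $(g_i,z_i)\in A$.

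**Lemma 2.2.** *The following event $\mathcal E_1$ has high probability. First, $\max_i\|g_i\|\le L$. Second,*

$$\Big|\sum_{i\in A}q(g_i)-n\,\mathbb E[q(g);A]\Big|\lesssim M\big(\sqrt{n\mathbb P(A)L}+L\big)$$

*for every simple $A$, every polynomial $q$ of degree at most two with coefficients in $[-1,1]$, and every $M\ge n^{-2}$ that bounds $|q|$ on $A\cap\{\|g\|\le L\}$.*

*Proof.* Consider a class of sets of bounded Vapnik–Chervonenkis dimension. By the relative deviation inequalities [6, Theorem 5.1], with probability at least $1-1/n$, every member $A$ contains $n\mathbb P(A)+O(\sqrt{n\mathbb P(A)L}+L)$ sample points. Apply this to the sets $A\cap\{\|g\|\le L\}\cap\{\pm q>y\}$, which form such a class, and integrate over $y\in[0,M]$. The truncation is harmless because $\mathbb E[1+\|g\|^2;\|g\|>L]$ decays faster than every power of $n$. □

For $u\in\Delta_m$, put $b_i:=u^\top g_i$. The *ray* of coordinate $i$ is $t\mapsto z_i-tb_i$, and $h_i$ is the time at which it leaves $(0,1)$. Let $S(t,u):=\{i:h_i>t\}$.

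The variable $b$ has a centered normal density $\varphi$ with variance in $[1/m,1]$. The component of $g$ orthogonal to $u$ is standard Gaussian and independent of $(b,z)$. The pair $(h,b)$ has density $|b|\varphi(b)$ on $\{0<h<1/|b|\}$. Hence, for $t\ge1$,

$$\mathbb P(h>t)\asymp t^{-1},\qquad \mathbb E[b^2;h>t]\asymp t^{-3},\qquad \mathbb P(h\in dt)\asymp t^{-2}dt. \tag{4}$$

The last estimate remains true if we also require $|b|\ge1/(2h)$.

Set

$$t_-:=n^{1/3}/(NL^2),\qquad t_+:=n^{0.7}.$$

On $\mathcal E_1$, for all $u\in\Delta_m$ and $0\le t\le t_+$, with $\bar t:=\max\{1,t\}$,

$$\sum_{i\in S(t,u)}b_ig_i=n\,\mathbb E[b^2;h>t]\frac{u}{\|u\|^2}+O\big(L^{5/2}\sqrt{n/\bar t^{\,3}}\big). \tag{5}$$

Given $\rho\le1$ and a time interval $W\subset[T,\infty)$ with $T\ge1$, let $X(W)$ be the set of indices whose ray comes within $\rho$ of $\{0,1\}$ during $W$. This is a simple condition. For fixed $z$, it confines $b$ to a set of measure $O(|W|/T^2+\rho/T)$. Thus, on $\mathcal E_1$,

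$$|X(W)|\lesssim n|W|/T^2+n\rho/T+L. \tag{6}$$

**Lemma 2.3.** *Suppose that $\mathcal E_1$ holds. Let $t\in[t_-,t_+]$, $u\in\Delta_m$, and $J\subset S:=S(t,u)$ with $|S\setminus J|\le n/(tL^3)$. Then:*

*(a) $|S|\asymp n/t$ and $V(t,u):=\sum_{i\in S}b_i^2\asymp n/t^3$;*

*(b) every multiplier $\lambda$ of $J$ satisfies $\|\lambda-u\|\lesssim L^3/\sqrt{nt}+L|S\setminus J|/n\lesssim1/(tL^2)$;*

*(c) if $\|\lambda-u\|\lesssim1/(tL^2)$, then $|\lambda^\top g_i|\le2/t$ on $S$ and $\sum_{i\in J}(\lambda^\top g_i)^2=(1+o(1))V(t,u)$.*

*Proof.* Since $|b_i|\le1/t$ on $S$, part (a) follows from (4) and Lemma 2.2. Part (c) follows from (a) and $|\lambda^\top g_i-b_i|\lesssim1/(tL)$.

For (b), let $G:=\sum_{i\in J}g_ig_i^\top$. A unit vector $e\perp\mathbf 1$ has a component of norm at least $m^{-1/2}$ orthogonal to $u$. Lemma 2.2 therefore gives $\sum_{i\in S}(e^\top g_i)^2\gtrsim n/t$. Removing $S\setminus J$ subtracts at most $n/(tL)$, so $e^\top Ge\gtrsim n/t$.

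Optimality gives $(\lambda-u)^\top G\lambda\le0$, and hence $\|\lambda-u\|\lesssim(t/n)\|Gu\|$. By (5),

$$\|Gu\|\lesssim n/t^3+L^{5/2}\sqrt{n/t^3}+L|S\setminus J|/t.$$

It remains to note that $t^{-2}\lesssim L^3/\sqrt{nt}$ for $t\ge t_-$. □

## 3 The active-set algorithm on linear problems

At a noncritical point $x^k$, MAMBO abandons the current face if

$$|\theta_{\overline{\mathcal F}}(x^k)|\le\nu|\theta_{\mathcal B}(x^k)|, \tag{7}$$

where $\nu\in(0,1)$. Otherwise it explores the face. Its extrapolation multiplies the trial step by $N>1$, without skipping the largest feasible step $\alpha_{\max}$, and projects onto $\mathcal B$. It ends when some objective fails to improve on the previous trial point, and that previous point is accepted.

Let $\lambda^k$ be a multiplier of $I(x^k)$, and put $p_k(\alpha):=P_{\mathcal B}(x^k+\alpha v_{\mathcal S}(x^k))$. The right derivative of $F$ along this curve is

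$$(F\circ p_k)'(\alpha)=-\sum_{i\in I(p_k(\alpha))}(\lambda^{k\top}g_i)g_i. \tag{8}$$

**Lemma 3.1.** *A face-exploring iteration returns $x^{k+1}=p_k(\alpha_k)$, where:*

*(a) at least one free variable reaches a bound;*

*(b) $F(p_k(N^{-l}\alpha_k))<F(p_k(N^{-l-1}\alpha_k))$ for all integers $l\ge0$;*

*(c) the derivative (8) has a nonnegative component for some $\alpha\in[0,N\alpha_k]$.*

*Proof.* All objectives decrease linearly up to the boundary. So the decrease tests in Steps 4.1 and 4.2 of [10] hold, the curvature test in Step 4.1 fails, and extrapolation reaches the boundary whatever the length of the direction. Measuring steps along $v_{\mathcal S}(x^k)$, we get $\alpha_k=N^j\alpha_{\max}$, where $j\ge0$ is the first index for which $F(p_k(N^{j+1}\alpha_{\max}))<F(p_k(N^j\alpha_{\max}))$ fails. All three claims follow. □

**Proposition 3.2.** *Suppose that $\mathcal E_1$ holds. Then:*

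*(a) $\lambda^0=\mathbf 1/m+o(1)$, $|\theta_{\mathcal B}(x^0)|\gtrsim n$, and the first iteration is face-exploring;*

*(b) $\alpha_0\ge t_-$ and $|I(x^1)|\lesssim n^{2/3}L^2$;*

*(c) $F(p_0(\alpha))<F(x^0)$ for all $\alpha>0$, and $p_0(\alpha)$ is Pareto optimal for large $\alpha$.*

*Proof.* Lemma 2.2 gives $\sum_ig_ig_i^\top=n(\mathrm{Id}+o(1))$, so $\lambda^0=\mathbf 1/m+o(1)$. The free set at $p_0(t)$ is $S(t,\lambda^0)$. By (4), (5), and (8), every component of $(F\circ p_0)'(t)$ is at most $-cn/\bar t^{\,3}$ for $t\le Nt_-$, where $c>0$ is a constant.

For $t\le1$, the vector $d=p_0(t)-x^0$ thus satisfies $\mathcal D(d)\le-cnt$ and $\|d\|^2\lesssim nt^2$. A small constant $t$ gives $|\theta_{\mathcal B}(x^0)|\gtrsim n$. Since $x^0$ is interior, (7) fails. This proves (a). Lemmas 3.1(c) and 2.3(a) give (b).

Each objective loses at least $cn$ before time $Nt_-$, and changes by at most $L|S(Nt_-,\lambda^0)|=o(n)$ afterwards. The end point of $p_0$ minimizes $\lambda^{0\top}F$ over $\mathcal B$, and $\lambda^0>0$. This proves (c). □

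**Remark 1.** For $m=1$, the objective decreases strictly until $p_0$ reaches its end point, so MAMBO stops after one iteration. For $m\ge2$, suppose that extrapolation instead continues while the new trial point differs from the previous one and improves all objectives relative to $x^k$. By part (c), this variant also stops after one iteration on $\mathcal E_1$.

## 4 Geometry of the path

In this section we assume $\mathcal E_1$. We study the sequence obtained by always exploring the face, as long as $v_{\mathcal S}\neq0$. Lemma 4.2 shows that MAMBO follows this sequence throughout the range of interest.

Put $t_0:=0$ and $t_{k+1}:=t_k+\alpha_k$. For $t_k\le t<t_{k+1}$, define

$$x(t):=p_k(t-t_k),\quad \lambda(t):=\lambda^k,\quad \Lambda(t):=\int_0^t\lambda(s)\,ds,\quad u(t):=\Lambda(t)/t.$$

Write $I(t):=I(x(t))$ and $E(t):=\sum_{i\in I(t)}(\lambda(t)^\top g_i)^2$.

Coordinate $i$ follows $y_i(t):=z_i-\Lambda(t)^\top g_i$ until the time $\sigma_i$ at which it reaches a bound, and then stays there. Hence $I(t)\subset S(t,u(t))$. Call $i$ *regular on* $[0,t)$ if $\lambda(s)^\top g_i$ keeps, for $s\in[\sigma_i,t)$, the sign it has just before $\sigma_i$. This condition is vacuous if $\sigma_i\ge t$. A regular index satisfies $x_i(s)=\pi(y_i(s))$ for all $s\le t$.

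**Lemma 4.1.** *The path extends beyond $t_+$, and the following statements hold.*

*(a) If $t_k\le t<t_{k+1}$ and $0<t\le t_+$, then $\|\lambda(t)-u(t)\|\le L^4\sqrt{t_k/n}\,/t$. For $s,t\in(0,t_+]$,*

$$\|\lambda(s)-u(t)\|\le3L^4/\sqrt{n\min\{s,t\}}. \tag{9}$$

*(b) All but $O(L^{11})$ indices are regular on $[0,t_+)$.*

*(c) For $t\le t_+$, $\|\lambda(t)-\lambda^0\|=\tilde O(n^{-2/3})$. For $t\in[t_-,t_+]$, we have $|I(t)|\asymp n/t$, $|\lambda(t)^\top g_i|\le2/t$ on $I(t)$, and $E(t)=(1+o(1))V(t,u(t))\asymp n/t^3$.*

*Proof.* We prove by induction on $k\ge1$ that

$$\|\lambda^k-u(t_k)\|\le L^4/\sqrt{nt_k}\quad\text{whenever }t_k\le t_+. \tag{10}$$

Assume this for all smaller positive indices, and let $t:=\min\{t_k,t_+\}$. We have $\lambda(s)=u(s)$ on $(0,t_1)$. On $[t_l,t_{l+1})$ with $l\ge1$,

$$\lambda(s)-u(s)=(t_l/s)(\lambda^l-u(t_l)).$$

So the first estimate in (a) holds before time $t$, and in particular $\|\lambda(s)-u(s)\|\le L^4/\sqrt{ns}$. Integrating $u'(s)=(\lambda(s)-u(s))/s$ gives (9) in this range.

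Next we count irregular indices. Put $b_i:=u(t)^\top g_i$ and $\chi:=3L^5/\sqrt n$. Then $|\lambda(s)^\top g_i-b_i|\le\chi/\sqrt s$ for $s<t$, so $\lambda(s)^\top g_i$ has the sign of $b_i$ once $s>\chi^2/b_i^2$. An index that is irregular on $[0,t)$ therefore has $\sigma_i\le\chi^2/b_i^2$, and

$$\operatorname{dist}(z_i,\{0,1\})\le|b_i|\sigma_i+2\chi\sqrt{\sigma_i}\le3\chi^2/|b_i|.$$

By Lemma 2.2, each dyadic range of $|b_i|$ between $1/n$ and $L$ contains $O(n\chi^2)=O(L^{10})$ such indices. Only $O(L)$ indices have $|b_i|\le1/n$. Hence $O(L^{11})$ indices are irregular on $[0,t)$.

If $t=t_k$, then $S(t,u(t))\setminus I(t)$ consists of irregular indices. Lemma 2.3 gives $\|\lambda^k-u(t_k)\|\lesssim L^3/\sqrt{nt_k}$, with a constant independent of $k$. This proves (10). It also gives $E(t_k)>0$, so the path continues. By Lemma 3.1(a) there are at most $n$ iterations, so the path passes $t_+$. Parts (a) and (b) follow.

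The first claim in (c) is trivial for $t<t_1$. Otherwise it follows from (9), since $u(t_1)=\lambda^0$ and $t_1\ge t_-$. The other claims follow from (a), (b), and Lemma 2.3. □

From now on, "regular" means regular on $[0,t_+)$.

**Lemma 4.2.** *(a) If $k\ge1$ and $t_k<t_+$, then $|\theta_{\mathcal B}(x^k)|$ and $|\theta_{\overline{\mathcal F}}(x^k)|$ both equal $(\frac12+o(1))E(t_k)$. Hence MAMBO explores the face at every $x^k$ with $t_k<t_+$.*

*(b) If $t_k\le t<t_{k+1}$ and $t_-\le t<t_+$, then $|\theta_{\mathcal B}(x^{k+1})|\lesssim n/t^3$.*

*Proof.* Let $t$ be as in (b), and apply (3) with $\lambda^k$ at $x(t')$, for any $t'\in[t,t_{k+1}]$. A contributing index outside $I(t)$ is irregular, and $\lambda(s)^\top g_i$ has changed sign for it. By Lemma 4.1(b) and (c), such indices contribute $\tilde O(n^{-4/3})=o(n/t^3)$ in total. Therefore $|\theta_{\mathcal B}(x(t'))|\le(\frac12+o(1))E(t)$. This proves (b) and the upper bounds in (a).

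For the lower bounds, let $t=t_k$ and $J:=\{i:L^{-4}\le x_i^k\le1-L^{-4}\}$. By (6) and Lemma 4.1(b), Lemma 2.3 applies to $J$ and $u(t)$. Let $\lambda$ be a multiplier of $J$, and set $d_i=-\lambda^\top g_i$ on $J$ and $d_i=0$ elsewhere. Since $|d_i|\le2/t$, the point $x^k+d$ lies in the closed face. By (2), $\mathcal D(d)\le-\|d\|^2$. Thus

$$|\theta_{\overline{\mathcal F}}(x^k)|\ge\tfrac12\|d\|^2=(\tfrac12+o(1))E(t_k).$$

Since $\nu<1$ is fixed, (7) fails. □

## 5 Fluctuations along a ray

For $u\in\Delta_m$, choose a unit vector $e_u\perp u$, which is possible because $m\ge2$. Define

$$Z_u(t):=\sum_{h_i\le t}b_ig_i,\qquad \zeta_u(t):=e_u^\top Z_u(t).$$

A long iteration will force $\zeta_u$ to be unusually flat. A short one will force many exits or a large oscillation of $Z_u$.

Fix $\eta\in(0,1/2)$ and set

$$\gamma:=\eta/20,\qquad \beta:=n^{3\gamma},\qquad r:=\lceil5+3(2m+4)/\gamma\rceil.$$

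### 5.1 Probabilistic estimates

In the *Poisson model*, the number of pairs $(g_i,z_i)$ is Poisson with mean $n$. For fixed $u$, the pairs with exit times in disjoint intervals are then independent. Conditioning on the sample size shows that the probability of an event in our model is at most $3\sqrt n$ times its Poisson probability.

A *ladder* with base $a>0$ is a sequence $\tau_l=\tau_0+(N^l-1)a$, $l=0,\dots,r$. Its *spread* is the largest difference between the mean values of $\zeta_u$ on the $r$ intervals $[\tau_{l-1},\tau_l]$. A pair $(s,\ell)$ is *$\delta$-flat* if some ladder with $a\in[\ell,N\ell]$ and $\tau_0\in[s,s+N\ell]$ has spread at most $\delta\omega$, where

$$\omega:=\sqrt{\ell n}/s^2.$$

**Lemma 5.1.** *Fix $u$, let $1\le\ell\le s$, and suppose that $\ell n/s^2\ge1/\delta\ge2$. In the Poisson model, $(s,\ell)$ is $\delta$-flat with probability $O(\delta^{r-5})$.*

*Proof.* All these ladders lie in $W:=[s,s+N^{r+1}\ell]$. Split $W$ into $O(1)$ equal pieces of length at most $(N-1)\ell/4$, and put $H:=\ell n/s^2$. By (4), except with probability $O(e^{-cH})$, the interval $W$ contains $O(H)$ exit times and each piece contains $\gtrsim H$ exit times with $|b_i|\gtrsim1/s$.

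Condition on pairs $(h_i,b_i)$ with these properties. The jumps of $\zeta_u$ are then independent centered Gaussians with variances $b_i^2$. Their total variance on $W$ is $O(\omega^2)$. So the oscillation of $\zeta_u$ on $W$ is at most $\omega/\delta$, except with probability $O(e^{-c/\delta^2})$.

When this oscillation bound holds, the mean values are Lipschitz in $(\tau_0,a)$ with constant $O(\omega/(\delta\ell))$. Flatness then implies that some ladder in a fixed grid of size $O(\delta^{-4})$ has spread at most $2\delta\omega$.

Fix such a ladder. The first half of $[\tau_{l-1},\tau_l]$ contains a whole piece, whose jumps enter the $l$-th mean with weight at least $1/2$. Given the jumps up to $\tau_{l-1}$, this mean is Gaussian with variance $\gtrsim\omega^2$. For $l\ge2$, it is therefore within $2\delta\omega$ of the first mean with conditional probability $O(\delta)$. Multiplying over $l=2,\dots,r$ and summing over the grid proves the claim. □

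A *scale* is a number $T=2^{-q}\sqrt n\ge n^{1/3+5\gamma}$, with $q\ge0$ an integer. For a scale $T$, put $\mu:=n/T^2$, so that

$$1\le\mu\le n^{-15\gamma}T.$$

Its *blocks* are the intervals $[s_0,s_0+\beta\mu)$ with $s_0\in\{T,T+\beta\mu,\dots\}$ and $s_0<2T$. The *$\ell$-cells* of a block are the intervals $[s,s+\ell)$ with $s\in\{s_0,s_0+\ell,\dots\}$ and $s<s_0+2\beta\mu$.

By Lemma 4.1, there is a constant $c_0>0$ such that $E(t)\ge c_0\mu/T$ on $[T,3T]$ whenever $\mathcal E_1$ holds. The *load* of a $\kappa$-cell is the sum of $1+\|g_i\|^2$ over the indices with $h_i$ within $2\kappa$ of the cell. Its mean is $O(\kappa\mu)$. Fix a constant $\kappa\in(0,1]$ that makes this mean at most $c_0\mu/16$.

A $\kappa$-cell is *heavy* if its load is at least $c_0\mu/8$. An $\ell$-cell $[s,s+\ell)$ is *rough* if $[s,s+2\ell)$ contains a heavy cell, or contains two times at which the values of $Z_u$ differ by at least $c_0\mu/(2T)$ in norm.

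Let $\mathcal U:=\Delta_m\cap n^{-2}\mathbb Z^m$. Every point of $\Delta_m$ is within $m/n^2$ of $\mathcal U$.

**Lemma 5.2.** *The following event $\mathcal E_2$ has high probability. For all $u\in\mathcal U$:*

*(a) no pair of integers $1\le\ell\le s\le n$ with $\ell n/s^2\ge n^{\gamma/3}$ is $n^{-\gamma/3}$-flat;*

*(b) for every block and every power $R$ of $N$ in $[27,n^{2\gamma}]$, only $O(\beta/R^2+L^2)$ cells $[s,s+R\mu)$ have $(s,R\mu)$ $R^{-1/3}$-flat;*

*(c) for every block, the sum of $\min\{\mathrm{load},L^6\}$ over its heavy cells is $O(\beta)$;*

*(d) every block has $O(\beta)$ rough cells in total with lengths $\ell\in\{2\kappa,4\kappa,\dots\}$, $\ell\le2N\mu$.*

*Proof.* Work in the Poisson model. In (a), each of the $O(n^{2m+2})$ choices of $(u,s,\ell)$ fails with probability $O(n^{-2m-4})$ by Lemma 5.1. The union bound absorbs the factor $3\sqrt n$.

For the other parts we use Chernoff's bound in the following form. A sum of independent variables in $[0,M]$ with total mean at most $a$ exceeds $6a+ML^2$ with probability at most $2^{-L^2}$. For each cell length, the cells split into $O(1)$ families within which the relevant variables are independent. There are only polynomially many choices of $u$, block, and length. It therefore suffices to bound the means.

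In (b), there are $O(\beta/R)$ cells, each flat with probability $O(1/R)$ by Lemma 5.1.

In (c), the load is a compound Poisson variable with fourth central moment $O(\mu^2)$. A heavy load is at least twice its mean. Hence

$$\mathbb P(\text{heavy})\lesssim\mu^{-2},\qquad \mathbb E[\text{load};\text{heavy}]\lesssim\mu^{-1}.$$

There are $O(\beta\mu)$ cells, so the total mean is $O(\beta)$.

In (d), the drift of $Z_u$ over a time $2\ell$ is $O(\ell\mu/T^2)=o(\mu/T)$. The centered increment has fourth moment $O((\ell\mu)^2/T^4)$, since $\ell\mu\ge\kappa$. Doob's inequality gives

$$\mathbb P(\text{rough})\lesssim\ell/\mu^2+\ell^2/\mu^2\lesssim\ell^2/\mu^2.$$

The mean number of rough $\ell$-cells is thus $O(\beta\ell/\mu)$. These bounds sum to $O(\beta)$ over the $O(L)$ lengths. □

### 5.2 Comparison with the algorithm

From now on we assume $\mathcal E_1\cap\mathcal E_2$, and all arguments are deterministic. A *ladder of iteration $k$* is one of the form $\tau_l=t_k+N^la$, where $a=N^{-j}\alpha_k$ for an integer $j\ge r$.

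**Lemma 5.3.** *Let $T\ge t_-$, $\mu:=n/T^2$, $u\in\Delta_m$, and $\rho\le1$. Let $W\subset[T,t_+)$ be an interval such that*

$$L\,\|\Lambda(t_k)+(t-t_k)\lambda^k-tu\|\le\rho\quad\text{for all }t\in W. \tag{11}$$

*(a) If $W=[\tau_0,\tau_r]$ for a ladder of iteration $k$ with base $a$, then its spread is at most*

$$O\big(\mu/T+L\rho|X(W)|/a\big)+\tilde O(1/T).$$

*The last term can be omitted if no irregular index has $\sigma_i\in W$ or $h_i\in W$.*

*(b) If $W=[t_k,t_k+N\alpha_k]$, then for some $t\in W$,*

$$E(t_k)\le\|Z_u(t)-Z_u(t_k)\|+L^2\|\lambda^k-u\|\,|X(W)|+\sum_{i\in Y}|b_i|\|g_i\|,$$

*where $Y$ consists of $X(\{t_k\})$, $X(\{t\})$, and the irregular indices with $h_i\in W$.*

*Proof.* (a) By Lemma 3.1(b), the mean slope of $F(x(t))$ on each ladder interval is a negative vector. Its inner product with $-\lambda^k$ is the mean of $E(t)$, which is $O(\mu/T)$. Since $\lambda^k=\mathbf 1/m+o(1)$, this slope has norm $O(\mu/T)$.

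Now compare the functions

$$\sum_i(e_u^\top g_i)\,x_i(t)\qquad\text{and}\qquad\sum_i(e_u^\top g_i)\,\pi(z_i-tb_i).$$

The first is $e_u^\top F(x(t))$. The derivative of the second is $\zeta_u(t)$ minus a constant. Terms that are affine on $W$ do not affect differences of mean slopes. There are three kinds of indices.

- If $i$ is regular and $i\notin X(W)$, both terms are affine on $W$ by (11).
- If $i$ is regular and $i\in X(W)$, the two terms differ by at most $L\rho$.
- If $i$ is irregular, both terms are $2L/T$-Lipschitz on $W$. They are affine unless $\sigma_i$ or $h_i$ lies in $W$.

Ladder intervals have length at least $(N-1)a$, and there are $\tilde O(1)$ irregular indices. This proves (a).

(b) By Lemma 3.1(c), (8), and the equality case of (2), there is $t\in W$ with

$$\Big\|\sum_{i\in A}(\lambda^{k\top}g_i)g_i\Big\|\ge E(t_k),\qquad A:=I(t_k)\setminus I(p_k(t-t_k)).$$

By (11), $A\subset X(W)$. Replacing $\lambda^k$ by $u$ thus changes the sum by at most $L^2\|\lambda^k-u\||X(W)|$.

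Let $i\notin X(\{t_k\})\cup X(\{t\})$. By (11), $i\in A$ implies $t_k<h_i\le t$, and the converse holds if $i$ is regular. Hence $A$ and $\{i:t_k<h_i\le t\}$ differ only within $Y$. □

## 6 Complexity analysis

We first obtain crude bounds for individual steps, and then count the iterations in each block. We repeatedly use the identity $\mu/\sqrt{nT}=\sqrt{\mu/T}\,/T$, where $\mu=n/T^2$.

**Lemma 6.1.** *(a) If $t_k\le n^{1/3+\gamma}$, then $\alpha_k\lesssim n^{1/3+2\gamma}$. If $n^{1/3+\gamma}\le t_k\le2\sqrt n$, then $\alpha_k\lesssim n^{1+\gamma}/t_k^2$.*

*(b) If $k\ge1$ and $t_k\le2n^{1/3+5\gamma}$, then $\alpha_k>n^{1/3-11\gamma}$.*

*Proof.* (a) Let $\ell$ be $\lceil n^{1/3+2\gamma}\rceil$ in the first case and $\lceil n^{1+\gamma}/t_k^2\rceil$ in the second. Suppose that $\alpha_k\ge N^{r+1}\ell$, and put $s:=\lfloor t_k+\ell\rfloor$ and $\mu:=n/s^2$. Iteration $k$ then has a ladder with $a\in[\ell,N\ell]$ and $\tau_0\in[s,s+N\ell]$.

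Choose $u\in\mathcal U$ nearest to $u(\tau_0)$. By Lemma 4.1(a), condition (11) holds on $W=[\tau_0,\tau_r]$ with

$$\rho=\tilde O\big(\ell\sqrt{t_k/n}\,/s+s/n^2\big)=o(\ell/s).$$

In both cases $\ell\mu\gtrsim n^\gamma$, so (6) gives $|X(W)|\lesssim\ell\mu$. Apply Lemma 5.3(a) with $T=s$. The spread divided by $\omega=\sqrt{\ell\mu}/s$ is

$$\tilde O\big(\sqrt{\mu/\ell}+\sqrt{\ell t_k}/s+1/\sqrt{\ell\mu}\big).$$

In both cases $\mu/\ell\lesssim n^{-\gamma}$, and one of $\ell,t_k$ is $O(n^{-\gamma})$ times the other. The ratio is therefore $\tilde O(n^{-\gamma/2})$, which contradicts Lemma 5.2(a).

(b) Suppose that $\alpha_k\le a:=n^{1/3-11\gamma}$. Take $T=t_k$ and $u=u(t_k)$. Then $1\le a\lesssim n^{-\gamma}\mu$ and $\mu/T=\tilde O(1)$. Condition (11) holds on $W=[t_k,t_k+N\alpha_k]$ with $\rho=\tilde O(a/\sqrt{nT})$.

By (6), the sets in Lemma 5.3(b) satisfy $|Y|=\tilde O(a)$ and $|X(W)|\lesssim a\mu$. Since $|b_i|\le2/T$ on $Y$, the last two terms of that inequality are $\tilde O(a/T)$. By Lemma 2.2, the first term is $\tilde O(a\mu/T^2+\sqrt{a\mu}/T)$. Thus $E(t_k)=o(\mu/T)$, which contradicts Lemma 4.1(c). □

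For a block $[s_0,s_0+\beta\mu)$ of scale $T$, choose $u\in\mathcal U$ nearest to $u(s_0)$. By (9), $\|\lambda(t)-u\|=\tilde O(1/\sqrt{nT})$ on the block. Moreover, $\beta\mu/\sqrt{nT}\le n^{-4.5\gamma}/T$. So for every $t_k$ in the block, condition (11) holds on $[t_k,s_0+2\beta\mu]$ with

$$\rho:=n^{-4\gamma}/T.$$

The next two proofs use these $u$ and $\rho$.

**Proposition 6.2.** *Every block of scale $T$ contained in $[T,2T]$ contains $\gtrsim\beta$ of the times $t_k$.*

*Proof.* By Lemma 6.1(a), every iteration that meets the block starts after $T/2$ and has length $O(n^\gamma\mu)$. Discard the at most two such iterations that are not contained in the block. Discard also those containing $\sigma_i$ or $h_i$ for an irregular $i$. The discarded iterations have total length $\tilde O(n^\gamma\mu)=o(\beta\mu)$.

Consider a remaining iteration with $\alpha_k\in[N^rR\mu,N^{r+1}R\mu)$, where $R\ge1$ is a power of $N$. Necessarily $R\le n^{2\gamma}$. Take its ladder with base $a=N^{-r}\alpha_k\ge\mu$. By (6), $|X([\tau_0,\tau_r])|\lesssim\beta\mu^2$. Lemma 5.3(a) then bounds the spread by

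$$O(\mu/T+L\rho\beta\mu)=O(\mu/T).$$

The $R\mu$-cell containing $\tau_0$ has $\omega\asymp\sqrt R\,\mu/T$. It is therefore $R^{-1/3}$-flat if $R\ge R_0$, where $R_0\ge27$ is a sufficiently large constant power of $N$. Each cell arises from $O(1)$ iterations.

By Lemma 5.2(b), the remaining iterations of length at least $N^rR_0\mu$ have total length at most a constant times

$$\sum_{R_0\le R\le n^{2\gamma}}(\beta/R^2+L^2)R\mu\lesssim\beta\mu/R_0+o(\beta\mu).$$

The constants here do not depend on $R_0$. For large $R_0$, at least half of the block is thus covered by iterations that lie in it and are shorter than $N^rR_0\mu$. There are $\gtrsim\beta$ of them. □

**Proposition 6.3.** *Every block contains $O(\beta)$ of the times $t_k$.*

*Proof.* At most $\beta+1$ iterations starting in the block have $\alpha_k\ge\mu$. For the others, let $W=[t_k,t_k+N\alpha_k]$. By (6), the middle term in Lemma 5.3(b) is $\tilde O(\mu^2/\sqrt{nT})=o(\mu/T)$. So for some $t\in W$,

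$$(c_0-o(1))\frac\mu T\le\|Z_u(t)-Z_u(t_k)\|+\sum_{i\in Y}|b_i|\|g_i\|. \tag{12}$$

Call $i$ *slow* if $|b_i|<\rho/\kappa$. For a $\kappa$-cell $Q$, let $Q^+$ be $Q$ extended by $\kappa$ to the right. By (6), $|X(Q^+)|\lesssim\mu+L$, so its slow indices contribute $o(\mu/T)$ to $\sum|b_i|\|g_i\|$.

A ray that is not slow has moved by more than $\rho$ at time $T$. It can then be within $\rho$ only of the bound through which it exits, and only within time $\kappa$ of $h_i$. So every index of $X(Q^+)$ that is not slow is counted in the load of $Q$. Since $|b_i|\|g_i\|\le(1+\|g_i\|^2)/T$ for these indices,

$$\sum_{i\in X(Q^+)}|b_i|\|g_i\|\le\frac{c_0\mu}{7T}\quad\text{if }Q\text{ is not heavy}. \tag{13}$$

*Case (A): $N\alpha_k\le\kappa$.* Let $Q$ be the $\kappa$-cell containing $t_k$. Then $W\subset Q^+$, and each term on the right of (12) is at most the sum in (13). Hence $Q$ is heavy.

By Lemma 2.2, a load exceeds its mean by $O(L^{5/2}\sqrt\mu+L^3)$ at most. So this case occurs only if $\mu\lesssim L^5$, and then all loads are at most $L^6$. By the same lemma, the number of slow indices in $X([s_0,s_0+2\beta\mu])$ is then $O(n\beta\mu\rho^2+L)=O(L)$.

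Each iteration in this case fixes a new coordinate, which is either such a slow index or is counted in a heavy load. By Lemma 5.2(c), there are $O(\beta)$ such iterations.

*Case (B): $N\alpha_k>\kappa$.* Choose $\ell\in\{2\kappa,4\kappa,\dots\}$ with $\ell/2<N\alpha_k\le\ell$, so that $\ell\le2N\mu$. Let $[s,s+\ell)$ be the $\ell$-cell containing $t_k$. Then $W\subset[s,s+2\ell)$.

Suppose that this interval contains no heavy cell and no $h_i$ with $i$ irregular. Then (12) and (13) give $\|Z_u(t)-Z_u(t_k)\|\ge c_0\mu/(2T)$. So in every case the cell is rough or $[s,s+2\ell)$ contains the exit time of an irregular index.

Over all lengths, there are $O(\beta)$ cells of the first kind by Lemma 5.2(d), and $\tilde O(1)$ of the second. Each arises from at most $2N+1$ iterations. □

We can now prove the main result. Let $K_\varepsilon$ be the first index $k$ for which the iterate of MAMBO satisfies $|\theta_{\mathcal B}(x^k)|\le\varepsilon$, with $K_\varepsilon=\infty$ if there is none.

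**Theorem 6.4.** *Suppose that Assumption 2.1 holds, and fix $\eta\in(0,1/2)$. There are constants $c,C>0$, depending only on $m$, $N$, and $\eta$, such that the following statements hold with probability tending to one as $n\to\infty$.*

*(a) For all $\varepsilon\in[1/n,n^{-\eta}]$,*

$$c\min\{1/\varepsilon,\sqrt n\}\le K_\varepsilon\le C\min\{1/\varepsilon,\sqrt n\}.$$

*In particular, MAMBO needs at least $c\sqrt n$ iterations to reach a Pareto critical point.*

*(b) All iterations with $k\le c\sqrt n$ are face-exploring. For $n^\eta\le k\le c\sqrt n$,*

$$|\theta_{\mathcal B}(x^k)|\asymp1/k\qquad\text{and}\qquad|I(x^k)|\asymp(n^2/k)^{1/3}.$$

*Proof.* Work on $\mathcal E_1\cap\mathcal E_2$, and let $K(t):=|\{k:t_k\le t\}|$. A scale $T$ has $\asymp T/(\beta\mu)$ blocks. By Propositions 6.2 and 6.3, the number of iterations starting in $[T,2T)$ is $\asymp T/\mu=T^3/n$.

By Lemma 6.1(b), $O(n^{16\gamma})$ iterations start before the smallest scale. By Lemmas 3.1(a) and 4.1(c), at most $|I(\sqrt n)|\lesssim\sqrt n$ start after time $\sqrt n$. Summing over scales gives

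$$K(t)\asymp\min\{t^3/n,\sqrt n\}\qquad\text{for }n^{1/3+6\gamma}\le t<t_+. \tag{14}$$

Put $T_\varepsilon:=(n/\varepsilon)^{1/3}$, which lies in $[n^{1/3+20\gamma/3},n^{2/3}]$. Proposition 3.2(a) and Lemma 4.2(a) give $|\theta_{\mathcal B}(x^k)|>\varepsilon$ whenever $t_k\le c'T_\varepsilon$, for a small constant $c'$. Lemma 4.2(b), applied at $t=C'T_\varepsilon$ for a large constant $C'$, shows that the first iterate after this time meets the tolerance. Hence

$$K(c'T_\varepsilon)\le K_\varepsilon\le K(C'T_\varepsilon),$$

and (14) proves (a).

For small $c$, (14) gives $t_k\le\sqrt n$ whenever $k\le c\sqrt n$. These iterations are face-exploring by Lemma 4.2(a). If also $k\ge n^\eta=n^{20\gamma}$, then $t_k\ge n^{1/3+6\gamma}$, and so $k+1=K(t_k)\asymp t_k^3/n$. Lemmas 4.1(c) and 4.2(a) now give (b). □

## 7 Final remarks

On Gaussian linear problems with a fixed number $m\ge2$ of objectives, the extrapolation of MAMBO activates almost all bounds at once. It then slows down until, with about $\sqrt n$ variables left, it activates a bounded number per iteration on average. No face is abandoned in the range of Theorem 6.4, so neither the fixed threshold $\nu$ nor the spectral step of [10] affects the result.

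The step size enters the analysis only through Lemma 3.1. That lemma also holds for the exact projected search, which follows $p_k$ until some objective first stops decreasing. Theorem 6.4 therefore applies to this search too. In contrast, Remark 1 shows that comparing trial points with $x^k$ removes the loss on these instances. We have not analyzed that variant on general problems.

The results are asymptotic, and the constants are not optimized. For $\varepsilon<1/n$ we prove only the lower bound, because face-abandoning iterations may occur after time $t_+$. It remains open whether exact termination also takes $O(\sqrt n)$ iterations, and how the law changes for nonlinear objectives or for $m$ growing with $n$.
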